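# A Short Convergence Proof for the Smoothed First-Order Lagrangian Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The smoothed first-order Lagrangian method (SLM) of Lu minimizes a nonconvex objective under a value-function constraint whose lower level satisfies the Polyak-Łojasiewicz (PŁ) condition. Its main guarantee says that limit points are Karush-Kuhn-Tucker (KKT) points and that the averaged squared KKT residuals are $\mathcal O(1/T)$. We give a short proof of this theorem for the same algorithm and the same orders of step-sizes. The proof follows the distance from the iterate to one moving saddle point. A single global inequality, immediate from the PŁ condition, shows both that a primal-dual step approaches this point and that the point moves slowly. The dual function, the primal error bounds, and the switch between weak and strong dual error bounds are no longer needed. Neither are the local regularity and coercivity assumptions of the original theorem. An example shows that our bounds have the right dependence on the constraint tolerance.

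## 1 Introduction

This paper concerns the functional constrained problem

$$\min_{x\in\mathcal X,\;y\in\mathbb R^m} f(x,y)\quad\text{s.t.}\quad g(x,y)-g^*(x)\le\delta, \tag{1}$$

where $\mathcal X\subset\mathbb R^n$ is convex and compact, $g^*(x)\triangleq\min_y g(x,y)$, and $\delta>0$. Both $f$ and $g$ are smooth and may be nonconvex, and $g(x,\cdot)$ satisfies the PŁ condition. At $\delta=0$ the constraint asks $y$ to minimize $g(x,\cdot)$, so (1) relaxes a bilevel program.

Lu [1] introduced SLM for (1) and gave an $\mathcal O(1/T)$ rate for stationarity, feasibility and complementary slackness [1, Theorem 1]. That analysis uses twelve lemmas and several imported error bounds. We prove the theorem with four lemmas. The only cited results we use are two standard facts about PŁ functions, stated in Appendix A.

**Table 1:** Analyses of smoothed Lagrangian methods. $K$: proximal Lagrangian; $D$: its dual function; $P$: its saddle value; LICQ: linear independence constraint qualification.

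| Analysis | Constraints | Potential | Control of the multiplier | Further conditions |
|---|---|---|---|---|
| Pu et al. [5] | convex | $K-2D+2P$ | weak and local strong error bounds | Slater, LICQ |
| Zhu and Li [6], unregularized | composite | $K-2D+2P$ | weak and local strong error bounds | local regularity, LICQ, strict complementarity |
| Lu [1] | (1) | $K-2D+2P$ | weak and local strong error bounds | local regularity, coercivity |
| This work | (1) | $P$ + squared distance | global inequality (10b) | none |

### 1.1 Related Work

**Smoothed Primal-Dual Methods.** Averaging the proximal center, and analyzing it through $K-2D+2P$, goes back to Zhang and Luo [2]. This potential was carried over to min-max problems [3, 4] and to nonlinear constraints [1, 5, 6]. Each of its three parts needs its own one-step estimate, and their sum leaves a term of the wrong sign. In [1, 5], and in the unregularized case of [6], that term is removed in two stages: a weak error bound locates the iterate near a solution, where a strong error bound applies. To our knowledge, [1] contains the only previous analysis of SLM. Recent work on relaxed bilevel constraints quotes its guarantee with the regularity assumption included [7].

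**Tracking a Proximal Saddle Point.** The Moreau envelope is a standard potential in weakly convex optimization [8]. Hu et al. [9] add to it the squared distance to the proximal saddle point, for problems that are strongly concave in the dual variable. Zhang, Xu and So [10] combine an envelope with a tracking energy after regularizing the dual variable. Our potential is of this type. The Lagrangian of SLM, however, is linear in the multiplier and is not regularized, so a substitute for strong concavity is required.

**Contraction without Strong Concavity.** For bilinear coupling, a full-rank coupling matrix is such a substitute [11, 12]. In (1) the role of the matrix is played by $\nabla_yg$, which vanishes at every lower-level minimizer. Lu [1, Lemmas 8 and 11] controls the multiplier by combining stationarity in $y$ with the PŁ inequality, and uses local regularity to stay away from these minimizers. We borrow that combination and observe that the complementarity term covers the degenerate region. We also use the three-point calculation familiar from primal-dual methods [13] and the Łojasiewicz path-length argument (see, e.g., [14]).

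### 1.2 Main Contributions of This Work

▶ We give a short, complete proof of the convergence theorem for SLM, including its inexact inner loop, alternating block updates and truncated multiplier.

▶ The proof uses neither local regularity nor coercivity. It shows that a dual bound $\Lambda=\Theta(\delta^{-1/2})$ suffices from any starting point, without assuming bounded gradients.

▶ The dependence on $\delta$ is explicit for all three KKT residuals, and it is sharp for these step-sizes.

All proofs are in the supplementary material.

**Notations:** We write $\xi=(x,y)$, $v=(w,z)$, $\mathcal Z=\mathcal X\times\mathbb R^m$, and
$$h(\xi)\triangleq g(x,y)-g^*(x)\ge0,\qquad c(\xi)\triangleq h(\xi)-\delta .$$
Further, $\mathcal S(x)=\arg\min_yg(x,y)$, $[t]_+=\max\{t,0\}$, $\mathcal P$ denotes Euclidean projection, and $\mathcal B(R)$ is a fixed ball of radius $R$. A gradient without a subscript is taken in $\xi$.

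## 2 Smoothed First-Order Lagrangian Method

The Lagrangian of (1) and its proximal version are

$$\mathcal L(\xi;\lambda)\triangleq f(\xi)+\lambda c(\xi),\qquad K(\xi,v;\lambda)\triangleq\mathcal L(\xi;\lambda)+\frac p2\|\xi-v\|^2. \tag{2}$$

SLM [1, Algorithm 1] takes parameters $p,\Lambda$, step-sizes $\gamma,\tau,\alpha,\eta,\beta$, and a starting point $\xi^1\in\mathcal Z$, $v^1\in\mathbb R^{n+m}$, $\lambda^1\in[0,\Lambda]$. Iteration $r\ge1$ first runs $T^r$ steps of
$$u^r_{t+1}=u^r_t-\gamma\nabla_yg(x^r,u^r_t),\qquad u_0^r\in\mathcal B(R),$$
and calls the result $u^{r+1}$. It then sets

$$\lambda^{r+1}=\mathcal P_{[0,\Lambda]}\big[\lambda^r+\tau\big(g(x^r,y^r)-g(x^r,u^{r+1})-\delta\big)\big], \tag{3a}$$

$$y^{r+1}=y^r-\alpha d_y^r,\qquad x^{r+1}=\mathcal P_{\mathcal X}[x^r-\eta d_x^r], \tag{3b}$$

$$v^{r+1}=v^r+\beta(\xi^{r+1}-v^r), \tag{3c}$$

where
$$\begin{aligned}
d_y^r&=\nabla_yf(x^r,y^r)+\lambda^{r+1}\nabla_yg(x^r,y^r)+p(y^r-z^r),\\
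d_x^r&=\nabla_xf(x^r,y^{r+1})+\lambda^{r+1}\big(\nabla_xg(x^r,y^{r+1})-\nabla_xg(x^r,u^{r+1})\big)+p(x^r-w^r).
\end{aligned}$$

## 3 Theoretical Convergence Results

### 3.1 Assumptions

We keep the labels of [1].

- **A1.** (Smoothness) $\nabla f$ and $\nabla g$ are Lipschitz in $(x,y)$ with constants $L_f,L_g>0$.
- **A2.** (Compactness) $\mathcal X$ is convex and compact.
- **A3.** (Boundedness) $f$ is bounded below.
- **A5.** (PŁ condition) For some $\mu>0$, $\|\nabla_yg(x,y)\|^2\ge2\mu\,h(x,y)$ for all $x,y$.

The theorem in [1] has two more hypotheses, which we do not impose. Coercivity (A4) says that the sublevel sets of $f$ on the feasible set are bounded. Local regularity says that $h$ is bounded away from zero at the solution of the proximal subproblem whenever that solution is within squared distance $\varrho$ of the proximal center.

Define
$$L_h\triangleq2L_g+L_g^2/\mu,\qquad L\triangleq L_f+\Lambda L_h. \tag{4}$$
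Appendix A shows that $h$ is $L_h$-smooth. Hence $\mathcal L(\cdot;\lambda)$ is $L$-smooth for all $\lambda\in[0,\Lambda]$.

### 3.2 Convergence Rates of SLM

As in [1], stationarity is measured by
$$\mathcal G(\xi;\lambda)\triangleq\Big[\eta^{-1}\big(x-\mathcal P_{\mathcal X}[x-\eta\nabla_x\mathcal L(\xi;\lambda)]\big);\ \nabla_y\mathcal L(\xi;\lambda)\Big].$$

**Theorem 1.** *Let A1–A3 and A5 hold, and fix any $\theta\ge\max\{1,16(L_f+L_h)\}$. There are $\Lambda_0,\beta_0,C>0$, depending only on $f,g,\mathcal X,R,\xi^1,v^1$ and $\theta$, with the following property. Suppose that*

$$\begin{gathered}
0<\delta,\tau\le\theta,\qquad \Lambda\ge\frac{\Lambda_0}{\sqrt\delta},\qquad p\ge8L,\qquad 2p\le\frac1\alpha,\frac1\eta\le\theta\Lambda,\\
0<\beta\le\beta_0\frac{\tau\delta}{\Lambda},\qquad 0<\gamma\le\frac1{L_g},\qquad T^r\ge\frac{2\log r}{\gamma\mu}.
\end{gathered} \tag{5}$$

*Then every limit point of the iterates of SLM is a KKT point of (1), and for every $T\ge1$,*

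$$\frac1T\sum_{r=1}^T\Big(\|\mathcal G(\xi^r;\lambda^r)\|^2+\Lambda^2[c(\xi^r)]_+^2+|\lambda^rc(\xi^r)|^2\Big)\le\frac{C\Lambda^2}{\beta T}. \tag{6}$$

*Remark 1.* Bound (6) contains the three $\mathcal O(1/T)$ rates (9a)–(9c) of [1, Theorem 1]. For $\delta\le1$, constant $\tau$ and $\Lambda=\Theta(\delta^{-1/2})$, condition (5) reads $p=\Theta(\Lambda)$, $\alpha,\eta=\Theta(1/\Lambda)$ and $\beta=\mathcal O(\delta^{3/2})$. For a fixed $\delta>1$, take $\theta\ge\delta$ to obtain $\beta=\mathcal O(1)$. Inner loops of length $\Omega(\log(r\Lambda))$ are more than enough. These are the orders prescribed in [1]. The clause on $\varrho$ in that theorem concerns only the regularity hypothesis, which is absent here.

*Remark 2.* In [1] the orders of $p,\alpha,\eta,T^r$ are written in terms of $\lambda^r$, which can be zero. We read $\lambda^r$ there as its upper bound $\Lambda$. This agrees with [1, Algorithm 1], which fixes the step-sizes at initialization, with the single $p$ in the potential of [1], and with [1, Corollary 1].

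**Corollary 1.** *Under A1–A3 and A5, let $\delta=\epsilon\le1$, and choose parameters satisfying (5) with $\tau=\Theta(1)$, $\Lambda=\Theta(\epsilon^{-1/2})$ and $\beta=\Theta(\epsilon^{3/2})$. Within $\mathcal O(\epsilon^{-7/2})$ iterations, SLM reaches a point at which $\|\mathcal G\|^2$, $[c]_+^2$ and $|\lambda c|^2$ are all at most $\epsilon$. For $\gamma=1/L_g$, inner loops of length $\mathcal O(\log(1/\epsilon))$ suffice.*

This recovers [1, Corollary 1].

## 4 Proof Sketch

Throughout, the hypotheses of Theorem 1 are in force, and we add a constant to $f$ so that $f\ge0$. A *constant* depends only on $f,g,\mathcal X,R,\xi^1,v^1,\theta$. We write $A\lesssim B$ if $A$ is at most a constant times $B$, and $A\asymp B$ if this holds in both directions.

We require $\Lambda_0\ge\theta^3$ and $\beta_0\le1$ from the outset. Lemmas 3 and 4 increase $\Lambda_0$ and decrease $\beta_0$ further, and **no implied constant depends on these two numbers**. From (5),

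$$1\le\Lambda\asymp p\asymp\frac1\alpha\asymp\frac1\eta,\qquad \rho\triangleq\frac{\tau\delta}\Lambda\le1,\qquad \beta\le\beta_0\rho\le1. \tag{7}$$

### 4.1 The Saddle Point

The function $K(\cdot,v;\cdot)$ is $(p-L)$-strongly convex in $\xi$ and affine in $\lambda$. It has a saddle point $\bar\omega(v)=(\bar\xi(v),\bar\lambda(v))$ on $\mathcal Z\times[0,\Lambda]$. Its saddle value is

$$P(v)=\min_{\xi\in\mathcal Z}\Big\{f(\xi)+\Lambda[c(\xi)]_++\frac p2\|\xi-v\|^2\Big\}, \tag{8}$$

and this minimum is attained at $\bar\xi(v)$. We measure primal-dual points $\omega=(x,y,\lambda)$ in the norm given by the step-sizes,

$$\|\omega\|_*^2\triangleq\frac{\|x\|^2}\eta+\frac{\|y\|^2}\alpha+\frac{\lambda^2}\tau. \tag{9}$$

**Lemma 1.** (Saddle Point) *Let $(\bar\xi,\bar\lambda)=\bar\omega(v)$. For all $\xi\in\mathcal Z$, $\lambda\in[0,\Lambda]$ and $v'$,*

$$K(\xi,v;\bar\lambda)-K(\bar\xi,v;\lambda)\ge\frac{p-L}2\|\xi-\bar\xi\|^2+|\lambda-\bar\lambda|\,|c(\bar\xi)|, \tag{10a}$$

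$$\delta|\lambda-\bar\lambda|^2\le\frac1{2\mu}\|\nabla_yK(\bar\xi,v;\lambda)\|^2+\Lambda|\lambda-\bar\lambda|\,|c(\bar\xi)|, \tag{10b}$$

$$\|\bar\omega(v')-\bar\omega(v)\|_*^2\lesssim\frac p\rho\|v'-v\|^2. \tag{10c}$$

Inequality (10b) is the substitute for strong concavity. It comes from multiplying $\delta=h(\bar\xi)-c(\bar\xi)$ by $|\lambda-\bar\lambda|^2$. The PŁ condition controls the first term, and the second term already appears in the gap (10a).

### 4.2 Descent Lemmas

We pair each primal iterate with the multiplier used to update it: $\omega^r\triangleq(\xi^r,\lambda^{r+1})$. Let $\bar\omega^r=(\bar\xi^r,\bar\lambda^r)\triangleq\bar\omega(v^r)$, and define

$$\begin{aligned}
V_r&\triangleq\|\omega^r-\bar\omega^r\|_*^2,\\
E_r&\triangleq\|\xi^r-\bar\xi^r\|^2+\|\xi^{r+1}-\bar\xi^r\|^2+\frac\delta{p^2}|\lambda^{r+1}-\bar\lambda^r|^2,\\
F_r&\triangleq E_r+\|v^r-\bar\xi^r\|^2.
\end{aligned} \tag{11}$$

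The inner-loop error is $e_r\triangleq h(x^r,u^{r+1})$, and we put $\nu_r\triangleq2\Lambda(e_r+e_{r+1})$.

**Lemma 2.** (Contraction) *There is a constant $\kappa>0$ such that, whenever $2\tau h(\bar\xi^r)\le\Lambda$,*
$$\|\omega^{r+1}-\bar\omega^r\|_*^2\le V_r-\kappa pE_r+\nu_r. \tag{12}$$

The contraction rate in (12) is at least of order $\rho$. By (10c), it outweighs the motion of the saddle point when $\beta$ is a small multiple of $\rho$. This is the source of the exponent in $\beta=\mathcal O(\delta^{3/2})$. Our potential is

$$\Phi_r\triangleq P(v^r)+\frac{2\beta}\kappa\Big(V_r+2\sum_{j\ge r}\nu_j\Big)\ge0. \tag{13}$$

**Lemma 3.** (Descent) *If $\Lambda_0$ is large enough and $\beta_0$ is small enough, then $\Phi_1\lesssim p$ and, for all $r$,*
$$\Phi_{r+1}\le\Phi_r-\frac{p\beta}4F_r. \tag{14}$$
*Consequently,*
$$\sum_{r\ge1}F_r\lesssim\frac1\beta,\qquad h(\bar\xi^r)\lesssim1,\qquad\|v^r-\bar\xi^r\|\lesssim1. \tag{15}$$

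### 4.3 Feasibility and Boundedness

The last lemma shows that truncating the multiplier at $\Lambda$ is harmless.

**Lemma 4.** *If $\Lambda_0$ is large enough, then for all $r$:*

*(i) if $c(\bar\xi^r)>0$, then $h(\bar\xi^r)\lesssim\|v^r-\bar\xi^r\|^2$;*

*(ii) $\|\xi^{r+1}-\bar\xi^r\|\lesssim1$.*

With Lemma 4, term $r+1$ of the sum in (6) is at most a constant times $p^2(F_r+e_r)$. Theorem 1 then follows from (15).

## 5 A Toy Example

The following instance shows that (6) has the correct order. Let $\mathcal X=\{0\}$, $f=\frac12(y-1)^2$, $g=\frac12y^2$ and $\delta\le1/32$. Take $y^1=z^1=1$ and $u_0^r=0$, so that $e_r=0$. Assumptions A1–A5 hold. Local regularity holds as well, because a proximal solution $\bar y$ with $h(\bar y)<\delta$ satisfies $p|z-\bar y|=|1-\bar y|\ge3/4$.

The update is
$$y^{r+1}=\big(1-\alpha(1+\lambda^{r+1}+p)\big)y^r+\alpha pz^r+\alpha.$$
Since $p\ge1+\Lambda$ and $\alpha(1+\Lambda+p)\le1$, the inequality $y^r\ge z^r/2>0$ implies $y^{r+1}\ge z^r/2$. It then follows that $(1-\beta)z^r\le z^{r+1}\le2y^{r+1}$. By induction, $y^r\ge\frac12(1-\beta)^{r-1}$.

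Thus $y^r\ge3/8$ and $c(y^r)\ge1/32$ for all $r\le1/(4\beta)$. In this range, $\lambda^r=\Lambda$ once $r\ge1+32\Lambda/\tau$. For $\tau=\Theta(1)$, $\Lambda=\Theta(\delta^{-1/2})$, $\beta=\Theta(\delta^{3/2})$ and $\delta\to0$, we obtain
$$\sum_r\|\mathcal G\|^2=\Omega(\delta^{-5/2}),\qquad\sum_r[c]_+^2=\Omega(\delta^{-3/2}),\qquad\sum_r|\lambda c|^2=\Omega(\delta^{-5/2}).$$
All three match (6).

The statement of [1, Theorem 1] does not specify these powers. Its supplement reports $\delta^{-5/2}$ for stationarity, as here, and $\delta^{-1/2}$ and $\delta^{-3/2}$ for the other two sums. The example shows that those two smaller orders cannot hold from an arbitrary starting point.

## 6 Concluding Remarks

SLM converges because its primal-dual step contracts toward a saddle point faster than the averaging step moves that point. Both speeds are estimated by (10b), which holds whether or not the constraint is active. The argument uses that there is one constraint and that $y$ is unconstrained. An extension to several constraints would need an assumption on how their gradients interact.

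## References

[1] S. Lu, "SLM: A smoothed first-order Lagrangian method for structured constrained nonconvex optimization," in *NeurIPS*, 2023.

[2] J. Zhang and Z.-Q. Luo, "A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization," *SIAM Journal on Optimization*, vol. 30, no. 3, pp. 2272–2302, 2020.

[3] J. Zhang, P. Xiao, R. Sun, and Z.-Q. Luo, "A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems," in *NeurIPS*, 2020.

[4] J. Yang, A. Orvieto, A. Lucchi, and N. He, "Faster single-loop algorithms for minimax optimization without strong concavity," in *AISTATS*, 2022.

[5] W. Pu, K. Sun, and J. Zhang, "Smoothed proximal Lagrangian method for nonlinear constrained programs," arXiv:2408.15047, 2024.

[6] L. Zhu and J. Li, "Nonconvex composite functional constraints via first-order augmented Lagrangian methods under local regularity," arXiv:2607.08954, 2026.

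[7] J. H. Alcantara, M. Inoue, and A. Takeda, "Improved KKT complexity for first-order bilevel optimization under weak lower-level convexity," arXiv:2609.39736, 2026.

[8] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM Journal on Optimization*, vol. 29, no. 1, pp. 207–239, 2019.

[9] Q. Hu, Q. Qi, Z. Lu, and T. Yang, "Single-loop stochastic algorithms for difference of max-structured weakly convex functions," in *NeurIPS*, 2024.

[10] M. Zhang, Z. Xu, and A. M.-C. So, "A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex–concave minimax optimization," arXiv:2609.17973, 2026.

[11] S. S. Du and W. Hu, "Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity," in *AISTATS*, 2019.

[12] S. A. Alghunaim and A. H. Sayed, "Linear convergence of primal-dual gradient methods and their performance in distributed optimization," *Automatica*, vol. 117, 2020.

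[13] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *Journal of Mathematical Imaging and Vision*, vol. 40, pp. 120–145, 2011.

[14] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Mathematical Programming*, vol. 137, pp. 91–129, 2013.

[15] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition," in *ECML PKDD*, 2016.

[16] M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, and M. Razaviyayn, "Solving a class of non-convex min-max games using iterative first order methods," in *NeurIPS*, 2019.

# Supplementary Material

## A Preliminaries

We use two published consequences of A1 and A5.

- (Quadratic growth [15, Theorem 2 and Appendix A]) $h(x,y)\ge\frac\mu2\operatorname{dist}^2(y,\mathcal S(x))$.
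- (Value function [16, Lemma A.5]) $g^*$ is differentiable, and $\nabla g^*(x)=\nabla_xg(x,y^*)$ for every $y^*\in\mathcal S(x)$.

For $y^*\in\mathcal S(x)$, quadratic growth and A5 give
$$\operatorname{dist}(y^*,\mathcal S(x'))\le\frac1\mu\|\nabla_yg(x',y^*)\|\le\frac{L_g}\mu\|x-x'\|.$$
So $g^*$ is $(L_g+L_g^2/\mu)$-smooth and $h$ is $L_h$-smooth. Also $\nabla h(x,y)=\nabla g(x,y)-\nabla g(x,y^*)$, so $\|\nabla h(x,y)\|\le L_g\operatorname{dist}(y,\mathcal S(x))$. With quadratic growth, this gives the first of the bounds

$$\|\nabla h\|^2\le2L_hh,\qquad\|\nabla_yf\|^2\le2L_ff. \tag{16}$$

The second follows from $0\le f(x,y-\nabla_yf/L_f)\le f-\|\nabla_yf\|^2/(2L_f)$.

Each inner step decreases $h(x^r,\cdot)$ by at least $\frac\gamma2\|\nabla_yg\|^2\ge\gamma\mu h$. Therefore

$$e_r\le\exp(-\gamma\mu T^r)\max_{\mathcal X\times\mathcal B(R)}h\lesssim r^{-2},\qquad\beta\sum_{j\ge1}\nu_j\lesssim\beta\Lambda\le\tau\delta\lesssim1. \tag{17}$$

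Finally, (3c), (7) and (11) give

$$\rho V_r\lesssim pE_r,\qquad\|v^{r+1}-v^r\|^2\le2\beta^2F_r. \tag{18}$$

## B Convergence Analysis

### B.1 Proof of Lemma 1

We first check that a saddle point exists. The minimizer $\xi_\lambda$ of $K(\cdot,v;\lambda)$ on $\mathcal Z$ is continuous in $\lambda$ by strong convexity. Take $\bar\lambda=0$ if $c(\xi_0)\le0$. Otherwise take $\bar\lambda=\Lambda$ if $c(\xi_\Lambda)\ge0$, and a zero of $\lambda\mapsto c(\xi_\lambda)$ if not. Then $(\xi_{\bar\lambda},\bar\lambda)$ is a saddle point.

At any saddle point,

$$\nabla_yK(\bar\xi,v;\bar\lambda)=0,\qquad(\bar\lambda-\lambda)c(\bar\xi)\ge0\quad\text{for all }\lambda\in[0,\Lambda]. \tag{19}$$

Hence $K(\bar\xi,v;\bar\lambda)-K(\bar\xi,v;\lambda)=|\lambda-\bar\lambda||c(\bar\xi)|$, and strong convexity gives (10a).

By (19), $\nabla_yK(\bar\xi,v;\lambda)=(\lambda-\bar\lambda)\nabla_yg(\bar\xi)$. By A5,
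$$\delta=h(\bar\xi)-c(\bar\xi)\le\frac1{2\mu}\|\nabla_yg(\bar\xi)\|^2+|c(\bar\xi)|.$$
Multiplying by $|\lambda-\bar\lambda|^2$ and using $|\lambda-\bar\lambda|\le\Lambda$ gives (10b).

Now let $(\bar\xi',\bar\lambda')=\bar\omega(v')$. Apply (10a) at $v$ to $(\bar\xi',\bar\lambda')$ and at $v'$ to $(\bar\xi,\bar\lambda)$, and add. The Lagrangian terms cancel, leaving
$$(p-L)\|\bar\xi'-\bar\xi\|^2+|\bar\lambda'-\bar\lambda||c(\bar\xi)|\le p\langle\bar\xi'-\bar\xi,v'-v\rangle.$$
Thus $\|\bar\xi'-\bar\xi\|\le2\|v'-v\|$ and $|\bar\lambda'-\bar\lambda||c(\bar\xi)|\le2p\|v'-v\|^2$. Since $\nabla_yK(\bar\xi',v';\bar\lambda')=0$, smoothness gives $\|\nabla_yK(\bar\xi,v;\bar\lambda')\|\lesssim p\|v'-v\|$. Then (10b) with $\lambda=\bar\lambda'$ yields $\delta|\bar\lambda'-\bar\lambda|^2\lesssim p^2\|v'-v\|^2$. Hence
$$\|\bar\omega(v')-\bar\omega(v)\|_*^2\lesssim\Big(p+\frac{p^2}{\tau\delta}\Big)\|v'-v\|^2\lesssim\frac p\rho\|v'-v\|^2,$$
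which is (10c). Taking $v'=v$ shows that the saddle point is unique. $\square$

### B.2 Proof of Lemma 2

Write $\omega=(\xi,\lambda)=\omega^r$, $\omega^+=(\xi^+,\lambda^+)=\omega^{r+1}$, $\bar\omega=(\bar\xi,\bar\lambda)=\bar\omega^r$ and $d=(d_x^r,d_y^r)$. We suppress $v=v^r$ in $K$ and put
$$a=\|\xi^+-\bar\xi\|,\qquad b=\|\xi^+-\xi\|,\qquad\ell=|\lambda^+-\lambda|.$$
The hypothesis and (16) give $\tau\|\nabla h(\bar\xi)\|^2\le L$. We have $d_y=\nabla_yK(\xi;\lambda)$ and $d_x=\nabla_xK((x,y^+);\lambda)-\lambda\nabla_xh(x,u^{r+1})$, so (16) also gives

$$\|d-\nabla K(\xi;\lambda)\|\le Lb+\Lambda\sqrt{2L_he_r}. \tag{20}$$

*Step 1: the three-point inequality.* The point $\xi^+$ is a projected step from $\xi$ along $-d$, and $\lambda^+$ is a projected step from $\lambda$ along $c(\xi^+)-e_{r+1}$. Test the optimality conditions of these projections at $\bar\omega$ to get

$$\tfrac12\|\omega-\bar\omega\|_*^2-\tfrac12\|\omega^+-\bar\omega\|_*^2\ge\tfrac12\|\omega^+-\omega\|_*^2+\langle d,\xi^+-\bar\xi\rangle-(\lambda^+-\bar\lambda)c(\xi^+)-\Lambda e_{r+1}. \tag{21}$$

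By (5), the first term on the right is at least $pb^2+\ell^2/(2\tau)$.

By (20) and Young's inequality, $a\|d-\nabla K(\xi;\lambda)\|\le La^2+\frac L2b^2+\Lambda e_r$. Since $K(\cdot;\lambda)$ is convex and $(p+L)$-smooth,

$$\langle d,\xi^+-\bar\xi\rangle\ge K(\xi^+;\lambda)-K(\bar\xi;\lambda)-La^2-\Big(\frac p2+L\Big)b^2-\Lambda e_r. \tag{22}$$

As $K$ is affine in the multiplier,

$$K(\xi^+;\lambda)-K(\bar\xi;\lambda)-(\lambda^+-\bar\lambda)c(\xi^+)=\big[K(\xi^+;\bar\lambda)-K(\bar\xi;\lambda^+)\big]-(\lambda^+-\lambda)\big(c(\xi^+)-c(\bar\xi)\big). \tag{23}$$

By (10a), the bracket is at least $\frac{p-L}2a^2+|\lambda^+-\bar\lambda||c(\bar\xi)|$. For the last product, $\ell\le\Lambda$ and $\tau\|\nabla h(\bar\xi)\|^2\le L$ give

$$\ell\,|c(\xi^+)-c(\bar\xi)|\le\ell\|\nabla h(\bar\xi)\|a+\frac{\Lambda L_h}2a^2\le\frac{\ell^2}{4\tau}+\frac{3L}2a^2. \tag{24}$$

Insert (22)–(24) into (21). The coefficients of $a^2$ and $b^2$ are $p/2-3L$ and $p/2-L$, and both are at least $p/8$. After doubling,

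$$V_r-\|\omega^+-\bar\omega\|_*^2+\nu_r\ \ge\ W\triangleq\frac p4(a^2+b^2)+\frac{\ell^2}{2\tau}+2|\lambda^+-\bar\lambda||c(\bar\xi)|. \tag{25}$$

*Step 2: $W$ controls the multiplier.* We have $\|\nabla_yK(\xi;\lambda)\|\le b/\alpha$ and $\|\xi-\bar\xi\|\le a+b$. Therefore
$$\|\nabla_yK(\bar\xi;\lambda^+)\|\le\frac b\alpha+(p+L)(a+b)+\ell\sqrt{L/\tau}\lesssim\sqrt{pW}.$$
By (10b), $\delta|\lambda^+-\bar\lambda|^2\lesssim pW$. Also $\delta\ell^2\le2\tau\delta W\lesssim pW$, so $\delta|\lambda-\bar\lambda|^2\lesssim pW$. Together with $p(a^2+b^2)\le4W$, this shows $pE_r\lesssim W$. Now (25) gives (12). $\square$

### B.3 Proof of Lemma 3

*Step 1: the initial value.* Taking $\xi=\xi^1$ in (8) gives $P(v^1)\lesssim p$, and hence $\|v^1-\bar\xi^1\|\lesssim1$. So $\beta V_1\lesssim p+\beta\Lambda^2/\tau\le p+\delta\Lambda\lesssim p$. With (17), $\Phi_1\lesssim p$.

By (8), any $r$ with $\Phi_r\le\Phi_1$ satisfies

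$$h(\bar\xi^r)\le\delta+\Phi_1/\Lambda\lesssim1,\qquad\|v^r-\bar\xi^r\|^2\le2\Phi_1/p\lesssim1. \tag{26}$$

Since $\tau\le\theta$ and $\Lambda\ge\Lambda_0/\sqrt\theta$, a large enough $\Lambda_0$ ensures $2\tau h(\bar\xi^r)\le\Lambda$ for every such $r$.

*Step 2: one iteration.* Suppose $\Phi_r\le\Phi_1$, so that Lemma 2 applies. By (18), there is a constant $k\in(0,1]$ with $k\rho V_r\le\frac\kappa2pE_r$. Young's inequality, followed by (12), (10c) and (18), gives

$$\begin{aligned}
V_{r+1}&\le(1+k\rho)\|\omega^{r+1}-\bar\omega^r\|_*^2+\frac2{k\rho}\|\bar\omega^{r+1}-\bar\omega^r\|_*^2\\
&\le V_r-\frac\kappa2pE_r+2\nu_r+C_1\Big(\frac\beta\rho\Big)^2pF_r
\end{aligned} \tag{27}$$

for a constant $C_1$.

Next take $\xi=\bar\xi^r$ in the minimum defining $P(v^{r+1})$. By (3c) and convexity of the squared norm,

$$P(v^{r+1})-P(v^r)\le\frac p2\big(\|v^{r+1}-\bar\xi^r\|^2-\|v^r-\bar\xi^r\|^2\big)\le\frac{p\beta}2\big(E_r-\|v^r-\bar\xi^r\|^2\big). \tag{28}$$

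Adding $2\beta/\kappa$ times (27) to (28) yields
$$\Phi_{r+1}-\Phi_r\le-p\beta\Big(\frac12-\frac{2C_1\beta_0^2}\kappa\Big)F_r.$$
For $\beta_0^2\le\kappa/(8C_1)$, this gives (14), and in particular $\Phi_{r+1}\le\Phi_1$. By induction, (14) and (26) hold for all $r$. Summing (14) completes the proof of (15). $\square$

## C Feasibility and Boundedness

### C.1 Proof of Lemma 4(i)

If $c(\bar\xi^r)>0$, then (19) gives $\bar\lambda^r=\Lambda$ and $\Lambda\nabla_yg(\bar\xi^r)=-\nabla_yf(\bar\xi^r)-p(\bar y^r-z^r)$. By A5 and (16), in this case

$$\mu\Lambda^2h(\bar\xi^r)\le2L_ff(\bar\xi^r)+p^2\|v^r-\bar\xi^r\|^2. \tag{29}$$

We claim that $f(\bar\xi^r)\lesssim1$ for all $r$. Granting this, choose $\Lambda_0$ so large that $2L_ff(\bar\xi^r)\le\mu\Lambda_0^2/2$. Since $\Lambda_0^2\le\Lambda^2\delta<\Lambda^2h(\bar\xi^r)$, the first term on the right of (29) is at most half the left side, and (i) follows.

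To prove the claim, bound the penalty term of (8) by (29), and the remaining terms of (13) by (17) and (18). This gives, for every $r$,

$$\Phi_r\lesssim1+f(\bar\xi^r)+pF_r. \tag{30}$$

Let $s$ be the first index with $pF_s\le1+f(\bar\xi^s)$. It exists because $F_r\to0$. For $r<s$, (14) and (30) give $0<\Phi_r\lesssim pF_r$. By (14) and (18),
$$\sqrt{\Phi_r}-\sqrt{\Phi_{r+1}}\ge\frac{\Phi_r-\Phi_{r+1}}{2\sqrt{\Phi_r}}\gtrsim\beta\sqrt{pF_r}\gtrsim\sqrt p\,\|v^{r+1}-v^r\|.$$
Summing, $\|v^r-v^1\|\lesssim\sqrt{\Phi_1/p}\lesssim1$ for all $r\le s$. By (15), these $\bar\xi^r$ lie in a ball of constant radius about $v^1$, so $f(\bar\xi^r)\lesssim1$ for $r\le s$. For $r>s$, monotonicity and (30) give
$$f(\bar\xi^r)\le\Phi_r\le\Phi_s\lesssim1+f(\bar\xi^s)\lesssim1.\qquad\square$$

### C.2 Proof of Lemma 4(ii)

Let $q_r=\|y^r-z^r\|$. By A2 and (15), $\|\xi^r-\bar\xi^r\|$ is at most $q_r$ plus a constant. By (16) and the bounds on $f(\bar\xi^r)$ and $h(\bar\xi^r)$, we have $\|\nabla_y\mathcal L(\bar\xi^r;\lambda^{r+1})\|\lesssim p$. Hence $\|\nabla_y\mathcal L(\xi^r;\lambda^{r+1})\|\le Lq_r+C_2p$ for a constant $C_2$.

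From (3b),
$$y^{r+1}-z^r=(1-\alpha p)(y^r-z^r)-\alpha\nabla_y\mathcal L(\xi^r;\lambda^{r+1}).$$
With (3c) and $L\le p/2$, this gives
$$q_{r+1}\le\|y^{r+1}-z^r\|\le\Big(1-\frac{\alpha p}2\Big)q_r+\alpha pC_2\le\max\{q_r,2C_2\}.$$
By induction, $\|y^{r+1}-z^r\|\lesssim1$. Together with A2 and (15), this proves (ii). $\square$

## D Theoretical Convergence Results

### D.1 Proof of Theorem 1

We use the notation of Appendix B.2 and bound the residuals at $(\xi^+,\lambda)=(\xi^{r+1},\lambda^{r+1})$. By (11), each of $a$, $b$ and $\|\xi-v\|$ is at most $\sqrt{2F_r}$.

**Stationarity.** By (3b) and nonexpansiveness of the projection, each block of $\mathcal G(\xi^+;\lambda)$ has norm at most $\theta\Lambda b+\|d-\nabla\mathcal L(\xi^+;\lambda)\|$. By (20),
$$\|d-\nabla\mathcal L(\xi^+;\lambda)\|\le2Lb+p\|\xi-v\|+\Lambda\sqrt{2L_he_r}.$$
Hence $\|\mathcal G(\xi^+;\lambda)\|^2\lesssim p^2(F_r+e_r)$.

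**Constraint Violation.** By (15), (16) and Lemma 4(ii),

$$|c(\xi^+)-c(\bar\xi)|\le\Big(\|\nabla h(\bar\xi)\|+\frac{L_h}2a\Big)a\lesssim\sqrt{F_r}. \tag{31}$$

By Lemma 4(i) and (15), $[c(\bar\xi)]_+\lesssim\|v-\bar\xi\|^2\lesssim\sqrt{F_r}$. Therefore $[c(\xi^+)]_+\lesssim\sqrt{F_r}$.

**Slackness.** If $c(\bar\xi)\ge0$, the bound on $[c(\bar\xi)]_+$ gives $\lambda|c(\bar\xi)|\lesssim p\sqrt{F_r}$. If $c(\bar\xi)<0$, then $\bar\lambda=0$ by (19), and $|c(\bar\xi)|\le\delta$ because $h\ge0$. So $\lambda|c(\bar\xi)|\le\delta|\lambda-\bar\lambda|\lesssim p\sqrt{F_r}$ by (11). In both cases, (31) yields $|\lambda c(\xi^+)|\lesssim p\sqrt{F_r}$.

**Summation.** Term $r+1$ of the sum in (6) is thus at most a constant times $\Lambda^2(F_r+e_r)$. The first term is at most a constant times $\Lambda^2$, because $\|\mathcal G(\xi^1;\lambda^1)\|\le\|\nabla\mathcal L(\xi^1;\lambda^1)\|\lesssim\Lambda$ and $|c(\xi^1)|\lesssim1$. By (15) and (17), the whole series is at most a constant times $\Lambda^2/\beta$. This proves (6).

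**KKT Conditions.** The series converges, so its terms tend to zero. By continuity, every limit point $(\xi^\infty,v^\infty,u^\infty,\lambda^\infty)$ satisfies
$$\mathcal G(\xi^\infty;\lambda^\infty)=0,\qquad c(\xi^\infty)\le0,\qquad\lambda^\infty\ge0,\qquad\lambda^\infty c(\xi^\infty)=0,$$
with $x^\infty\in\mathcal X$. These are the KKT conditions of (1). Moreover, $F_r\to0$ gives $\xi^r-v^r\to0$ and $\xi^{r+1}-\xi^r\to0$. With $e_r\to0$, it follows that $v^\infty=\xi^\infty$ and $u^\infty\in\mathcal S(x^\infty)$. $\square$

*Remark 3.* By Lemma 4(i) and $F_r\to0$, the points $\bar\xi^r$ are feasible for all large $r$, and $f(\bar\xi^r)$ is bounded. So if A4 also holds, the sequence $(\xi^r,v^r,\lambda^r)$ is bounded and has limit points.

### D.2 Proof of Corollary 1

Here $\Lambda^2/\beta=\Theta(\epsilon^{-5/2})$, so the right side of (6) is at most $\epsilon$ for some $T=\mathcal O(\epsilon^{-7/2})$. One of the first $T$ terms is then at most $\epsilon$. Since $\Lambda\ge1$, so is each of the three squared residuals at that iterate. For $r\le T$, condition (5) asks for only $\mathcal O(\log T)=\mathcal O(\log(1/\epsilon))$ inner steps. $\square$
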